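# Iterative Learning of Simple External Contextual Languages by Storing Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Becerra-Bonache, Case, Jain and Stephan that every class $\mathrm{SEC}_{p,q}$ of simple external contextual languages has a consistent, class-preserving iterative learner running in polynomial time. The new learner stores exactly those examples which do not follow from the ones already stored, and its hypotheses have linear size. The two companion results on one-one hypothesis spaces are also reproved: learning is impossible for $q\ge 4$ and possible in polynomial time for $q=1$. In the latter case, the degree of the polynomial does not depend on $p$.

## 1 Introduction

Suppose that the words of an unknown language are presented one at a time, and that a learner has to settle eventually on a correct description of the language [5]. The learner is *iterative* if it computes each conjecture from the preceding conjecture and the newest word alone [8, 11]. Anything it wants to remember must therefore be written into the conjecture, and from some point on it must stop writing.

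The languages considered here are generated from a base with $p$ parts by repeatedly wrapping one of at most $q$ contexts around these parts [3, 7]. They form the class $\mathrm{SEC}_{p,q}$. They are of linguistic interest because small parameters already give languages such as $\{a^nb^nc^n : n\ge 0\}$. Becerra-Bonache and Yokomori [3] obtained their learnability from work of Shinohara [10]. The main theorem of Becerra-Bonache, Case, Jain and Stephan [2, Theorem 8] is that the learner can simultaneously be iterative, consistent, class-preserving and polynomial time.

The proof in [2], which is the only one known to us, maintains the set of all grammars that generate the data minimally. It derives a rule for merging and pruning such sets, bounds their size, and proves convergence by arranging them in a growing forest. The proof of Theorem 6 in Section 3 needs none of these steps. The learner keeps a set $S$ of examples and adds a new one only if some grammar generating $S$ misses it. Convergence follows from a short induction which does not involve the learner. Since the memory is a subset of the input, the bound on its size improves from a polynomial of degree linear in $pq$ to a linear one.

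Several ingredients are known. Keeping only unimplied examples is the idea of the closure algorithm, see [6]. The sets in Proposition 5 are characteristic samples in the sense of Angluin [1], and the induction on the number of rules is a form of Shinohara's argument [10]. A close precedent is the iterative learnability of bounded unions of pattern languages [4]. The search through grammars built from substrings and the lexicographic choice of a language are retained from [2].

Sections 4 and 5 treat the two results of [2] on one-one hypothesis spaces. Theorem 9 is the negative result [2, Theorem 16], and its proof is only a rearrangement of the original. Theorem 12 is the positive result for one context [2, Theorem 21 and Remark 23]. The original proof uses a clocked exponential search and an estimate of the coefficients of certain polynomials. We keep the polynomials but only count their roots, and we replace the search by finding a path in a small graph. Saarela [9] proved a much deeper fact about the underlying word equations, namely that agreement at three positive exponents implies agreement at all exponents. Neither this nor any other cited result is used in the proofs below.

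## 2 Notation and Preliminaries

Fix a finite nonempty alphabet $\Sigma$. The empty word is $\epsilon$ and the length of a word $x$ is $|x|$. Substrings are contiguous and may be empty. Languages are sometimes written as regular expressions.

**Definition 1** (Gold [5]). The *content* $\mathrm{ctnt}(\sigma)$ of a sequence $\sigma$ over $\Sigma^*\cup\{\#\}$ is the set of words in it, where $\#$ is a pause symbol. A *text* for $L$ is an infinite sequence with content $L$. Concatenation of sequences is written $\diamond$.

A *hypothesis space* is a family of languages $H_e$, with a decidable set of indices $e$, for which "$x\in H_e$" is decidable. As in [2], indices may be finite objects such as grammars, coded in a standard way. The space is *class-preserving* for a class $\mathcal L$ if every $H_e$ lies in $\mathcal L$. It is *one-one* if no language has two indices.

**Definition 2** (Wiehagen [11], Lange and Zeugmann [8]). An *iterative learner* is a total recursive function $M$ mapping a conjecture and a datum to a new conjecture. A conjecture is an index or the symbol ?. Starting from ? and reading a finite sequence $\sigma$, the learner arrives at the conjecture $M(\sigma)$.

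(a) $M$ *learns* $\mathcal L$ if, on every text for any $L\in\mathcal L$, its conjectures are eventually constant and equal to an index of $L$.

(b) $M$ is *consistent* on $\mathcal L$ if $\mathrm{ctnt}(\sigma)\subseteq H_{M(\sigma)}$ for every initial segment $\sigma$ of such a text with $M(\sigma)\ne{?}$.

The learners constructed below leave their conjecture unchanged on $\#$ and on malformed input.

**Definition 3** (Becerra-Bonache and Yokomori [3]). A grammar $G\in\mathcal G_{p,q}$ consists of a *base* $(b_1,\dots,b_p)$ and a set of at most $q$ *contexts* $(u_1,v_1,\dots,u_p,v_p)$, all components being words. Such a context transforms a tuple $(z_1,\dots,z_p)$ into $(u_1z_1v_1,\dots,u_pz_pv_p)$. The language $Lang(G)$ consists of the words $z_1\cdots z_p$ for which $(z_1,\dots,z_p)$ is reachable from the base by zero or more transformations. Let $\mathrm{SEC}_{p,q}=\{Lang(G):G\in\mathcal G_{p,q}\}$. A parameter $*$ denotes the union over all positive values.

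We say that $G$ *covers* a set $X$ if $X\subseteq Lang(G)$. The *size* of a finite set, sequence or grammar is the number of its entries plus the total length of the words in it. A learner runs in *polynomial time* if each update takes time polynomial in the size of its two arguments and the size of $M(\sigma)$ is polynomial in that of $\sigma$.

## 3 Storing Examples is Sufficient

In this section $p,q\ge1$ are fixed integers and all grammars belong to $\mathcal G_{p,q}$.

**Definition 4.** Let $S$ be a finite nonempty set of words. A *candidate* for $S$ is a grammar which covers $S$ and all of whose components are substrings of members of $S$.

There are only finitely many candidates for $S$. If $G$ covers $S$, let $G|S$ be obtained from $G$ by deleting the contexts which occur in no derivation of a member of $S$. The components of the base, and of every context used in deriving a word, are substrings of that word. Hence

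$$G|S \text{ is a candidate for } S\quad\text{and}\quad Lang(G|S)\subseteq Lang(G). \tag{1}$$

**Proposition 5.** *Every nonempty language $L$ has a finite nonempty subset $D$ such that each grammar covering $D$ covers $L$.*

**Proof.** Let $D_0$ consist of one word of $L$. Obtain the finite set $D_{k+1}$ from $D_k$ by adding a word of $L-Lang(G)$ for each candidate $G$ for $D_k$ which does not cover $L$. We claim that a grammar which has fewer than $k$ contexts and covers $D_k$ also covers $L$. Then $D=D_{q+1}$ is as required.

The claim is vacuous for $k=0$. Assume it for $k$, and let $G$ have at most $k$ contexts and cover $D_{k+1}$. If $G|D_k=G$, then $G$ is a candidate for $D_k$, so it covers $L$ by the choice of $D_{k+1}$. Otherwise $G|D_k$ has fewer than $k$ contexts and covers $D_k$. It therefore covers $L$, and so does $G$. □

**Theorem 6.** *For all integers $p,q\ge1$, the class $\mathrm{SEC}_{p,q}$ is learnt by a consistent iterative learner with a class-preserving hypothesis space. The update time is polynomial in the size of the previous conjecture and the datum, with degree $O(pq)$. The size of each conjecture is linear in the size of the data read.*

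**Proof.** Conjectures are finite nonempty sets of words. Let $M(?,x)=\{x\}$ and

$$M(S,x)=\begin{cases}S,&\text{if every candidate for } S \text{ generates } x;\\ S\cup\{x\},&\text{otherwise.}\end{cases}$$

*Hypothesis space.* List $\Sigma^*$ in length-lexicographic order. Among the languages of the candidates for $S$, let $H_S$ be the one with the lexicographically least characteristic sequence. Sets without candidates, and codes which describe no nonempty set, denote $\{\epsilon\}$. This space is class-preserving. Membership is decidable, since the first $m$ bits of the least sequence form the least of the finitely many $m$-bit prefixes. Note that if one candidate language is contained in all the others, then it is $H_S$.

*Consistency.* Consider a text for $L=Lang(G_0)$. The current set $S$ is always a subset of the data, and

$$\text{every grammar covering } S \text{ covers all data read so far.} \tag{2}$$

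Indeed, let $G$ cover $S$. A stored datum is still in $S$. A discarded datum was generated by all candidates for some earlier set $S'\subseteq S$, in particular by $G|S'$, and hence by $G$. This proves (2). Since $G_0|S$ is a candidate, $H_S$ is the language of some candidate, and by (2) it contains all the data.

*Convergence.* Suppose that all of the set $D$ from Proposition 5 has appeared. By (2), every candidate for the current $S$ covers $D$, and hence $L$. So $S$ never changes again. By (1), the candidate $G_0|S$ generates nothing outside $L$, so it generates exactly $L$. Thus $L$ is a candidate language contained in all the others, and $H_S=L$.

*Complexity.* The size bound holds because $S$ is a subset of the data. Let $n$ be the size of $S$ plus $|x|+1$. The members of $S\cup\{x\}$ have at most $n^2$ substrings altogether. So an update inspects at most $(q+1)n^{2p(2q+1)}$ grammars and tests each on at most $n$ words. A derivation of one of these words passes only through $p$-tuples of those substrings. Each test is therefore a reachability problem in a graph with at most $n^{2p}$ vertices and out-degree at most $q$. The total time is $n^{O(pq)}$. □

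**Example 7.** Take $p=2$, $q=1$ and a text for $L=\{a^nb^nc^n:n\ge0\}$ beginning with $a^2b^2c^2\diamond abc\diamond\epsilon$, as in [2, Example 10]. The second word is stored because a candidate without contexts misses it. The third is stored because the candidate with base $(ab,c)$ and context $(a,b,c,\epsilon)$ misses it. Now every candidate has base $(\epsilon,\epsilon)$ and a context whose components concatenate to $abc$. As it generates $a^2b^2c^2$, no component has more than one letter. So every candidate generates $L$, and these three words are the final conjecture.

## 4 One-One Spaces Fail for Four Contexts

In Theorem 6, many different sets denote the same language. This cannot be avoided for $q\ge4$. The proof uses the separating languages of [2], with small changes in the exponents. The five cases of the original reduce to the following observation.

**Proposition 8.** *Let $M$ iteratively learn $\mathcal L$ with a class-preserving one-one hypothesis space. Let $H$ be the language denoted by $M(\sigma)$, with $H=\emptyset$ if $M(\sigma)={?}$. Suppose that $x\notin L$, that $L$ and $L\cup\{x\}$ belong to $\mathcal L$, and that $\mathrm{ctnt}(\sigma)\subseteq L\cup\{x\}$.*

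(a) *If $x\notin\mathrm{ctnt}(\sigma)$, then $x\notin H$.*

(b) *If $x\in\mathrm{ctnt}(\sigma)$, then $H\not\subseteq L$.*

**Proof.** Let $T$ be a text for $L$.

(a) Suppose $x\in H$. Then $H\in\mathcal L$. On a text for $H$ containing $x$ infinitely often, $M$ converges to $M(\sigma)$, the only index of $H$. Hence $M(\sigma\diamond x)=M(\sigma)$. So $M$ has the same limit on $\sigma\diamond T$ and $\sigma\diamond x\diamond T$. These are texts for $L$ and $L\cup\{x\}$, a contradiction.

(b) There is a $\tau$ with $\mathrm{ctnt}(\tau)\subseteq H$ and $M(\tau)=M(\sigma)$. One can take a long initial segment of a text for $H$, or the empty sequence if $M(\sigma)={?}$. So $M$ has the same limit on $\tau\diamond T$ and $\sigma\diamond T$. If $H\subseteq L$, these are texts for $L$ and $L\cup\{x\}$, again a contradiction. □

**Theorem 9.** *Let $p\in\{1,2,\dots,*\}$ and $q\in\{4,5,\dots,*\}$. No iterative learner learns $\mathrm{SEC}_{p,q}$ with a class-preserving one-one hypothesis space.*

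**Proof.** Suppose that there is such a learner. Choose $a\in\Sigma$ and apply Proposition 8 to $\sigma=a^3\diamond a^4$ and the following pairs.

| $x$ | $L$ | $L\cup\{x\}$ |
|---|---|---|
| $a^n$ with $0\le n\le3$ | $a^{n+1}a^*$ | $a^na^*$ |
| $a^4$ | $a^3(a^2+a^3)^*$ | $a^3a^*$ |
| $a^5$ | $(a^3+a^4)^*$ | $(a^3+a^4+a^5)^*$ |
| any $x\notin a^*$ | $a^*x^*-\{x\}$ | $a^*x^*$ |

All these languages lie in $\mathrm{SEC}_{1,4}\subseteq\mathrm{SEC}_{p,q}$. In particular, $a^*x^*-\{x\}$ has the base $\epsilon$ and the contexts $(a,\epsilon)$, $(a,x)$, $(\epsilon,x^2)$, $(\epsilon,x^3)$.

Part (a) gives $H\subseteq a^3a^*-\{a^5\}$. Part (b) then gives $a^3,a^4\in H$. So a grammar for $H$ has a base of total length 3 and a context of total length 1. Applying this context twice yields a word of length 5, but $H$ has no such word. □

## 5 One-One Spaces for a Single Context

Fix $p\in\{1,2,\dots,*\}$. A language $L\in\mathrm{SEC}_{p,1}$ is either a singleton or consists of the words

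$$w_k=u_1^kb_1v_1^k\cdots u_r^kb_rv_r^k\qquad(k=0,1,2,\dots),$$

where $r=p$ if $p$ is finite, and $|w_k|=\ell+kd$ with $d\ge1$. As the lengths increase strictly, the words $w_k$ and the pair $(\ell,d)$ depend only on $L$. Call $(\ell,d)$ the *type* of $L$. Only finitely many languages have a given type, since the triples $(u_i,b_i,v_i)$ contain $\ell+d$ letters in all and empty triples can be omitted.

**Proposition 10.** *Two different languages of the same type $(\ell,d)$ have at most $d$ words in common.*

**Proof.** Following [2], read the letters as the nonzero digits in base $B=|\Sigma|+1$. Distinct words $w$ then have distinct values $[w]$. Put $t=B^k$. A factor $b$, or a factor $u^k$ with $u\ne\epsilon$, which is followed in $w_k$ by $i+kj$ letters contributes

$$[b]\,B^i\,t^j\qquad\text{or}\qquad [u]\,B^i\,t^j\,\frac{t^{|u|}-1}{B^{|u|}-1}$$

to $[w_k]$. Here $j\le d$ in the first case and $j+|u|\le d$ in the second. So $[w_k]=f(B^k)$ for a polynomial $f$ of degree at most $d$.

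A word common to two languages of the same type has the same index $k$ in both. If there are $d+1$ such words, the two polynomials coincide, and so do the languages. □

Say that a grammar *fits* a finite set $F$ of at least two words if it covers $F$ and the two shortest words of its language belong to $F$.

**Proposition 11.** *There is a deterministic algorithm which, given $F$, finds a grammar $\mathrm{Fit}(F)\in\mathcal G_{p,1}$ fitting $F$ or reports that none exists. It runs in polynomial time of degree independent of $p$. The size of $\mathrm{Fit}(F)$ is linear in the length of the second shortest word of $F$.*

**Proof.** The two shortest words of $F$ determine $\ell$ and $d$. No grammar fits unless $d\ge1$ and each $z\in F$ has length $\ell+k_zd$ for an integer $k_z\ge0$.

Form a graph on the pairs $(i,j)$ with $0\le i\le\ell$ and $0\le j\le d$. Let $u,b,v$ range over the substrings of the second shortest word. Draw an edge labelled $(u,b,v)$ from the vertex $(i,j)$ to the vertex $(i+|b|,\,j+|uv|)$ if, for every $z\in F$, the word $u^{k_z}bv^{k_z}$ occurs in $z$ directly after the first $i+k_zj$ letters. The label sequences of the walks from $(0,0)$ to $(\ell,d)$ are exactly the one-context grammars fitting $F$.

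Find a shortest such walk, if there is one. It has at most $\ell+d$ edges. If $p=*$, return its labels. If $p$ is finite, report failure when the walk has more than $p$ edges, and otherwise extend it to length $p$ by empty triples. □

**Theorem 12.** *For every $p\in\{1,2,\dots,*\}$, the class $\mathrm{SEC}_{p,1}$ has a polynomial time iterative learner whose conjectures are grammars in $\mathcal G_{p,1}$, taken from a class-preserving one-one hypothesis space. The conjectures have linear size, and the degree of the time bound is independent of $p$.*

**Proof.** The *canonical grammar* of a singleton $\{x\}$ has no context and the base $(x,\epsilon,\dots,\epsilon)$, with one component if $p=*$. The canonical grammar of a language $L\in\mathrm{SEC}_{p,1}$ of type $(\ell,d)$ is $\mathrm{Fit}(\{w_0,\dots,w_d\})$. It exists because any grammar for $L$ fits this set, and it generates $L$ by Proposition 10. It depends only on $L$ and is computable in polynomial time from any grammar for $L$. So the canonical grammars form a class-preserving one-one hypothesis space. The learner outputs only these, and we identify them with their languages.

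On the first word $x$, the learner conjectures $\{x\}$. Given a conjecture $H$ and a word $x\in H$, it keeps $H$. If $x\notin H$, let $F$ consist of $x$ and the two shortest words of $H\cup\{x\}$, with ties broken lexicographically. The learner conjectures the language of $\mathrm{Fit}(F)$ if this grammar exists, and keeps $H$ otherwise.

To test $x\in H$, one compares $x$ with the only word of $H$ of that length, if any. The two shortest words of a conjecture are always data. So Proposition 11 gives the bounds on time and size.

Singletons are clearly learnt. Consider a text for an infinite language $L=\{w_0,w_1,\dots\}$. Any set $\{w_m,w_n\}$ with $m<n$ is fitted by the grammar with the triples $(u_i^{n-m},\,u_i^mb_iv_i^m,\,v_i^{n-m})$. Hence Fit succeeds whenever a datum changes the two shortest data seen. By induction, once two different words have appeared, the two shortest words of the conjecture are the two shortest data. Thus, after $w_0$ and $w_1$ have appeared, every conjecture has the type of $L$.

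By Proposition 10, the finitely many other languages of this type together contain only finitely many words of $L$. So some later datum $x$ lies in none of them. If the conjecture is not yet $L$ when $x$ arrives, it misses $x$, and the learner computes $\mathrm{Fit}(\{w_0,w_1,x\})$. This grammar exists because any grammar for $L$ fits. Its language has the type of $L$ and contains $x$, so it is $L$. The conjecture $L$ is never abandoned. □

## 6 Conclusion

The main theorem of [2] follows from one observation: deleting the unused contexts from a grammar covering a sample leaves one of polynomially many grammars built from substrings of the sample. This gives both the test for discarding an example and, by induction on the number of contexts, the convergence of the learner. For a single context, counting the roots of a polynomial gives both canonical grammars and convergence. The questions of [2] on one-one hypothesis spaces for $q=2$ and $q=3$ are not settled here.
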